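# A Short Proof of the Convergence Rate of Newtonized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence rate of Newtonized Orthogonal Matching Pursuit (NOMP), established by Mamandipoor, Ramasamy and Madhow. The main difficulty is that NOMP detects sinusoids on a grid, while the signal may contain any frequency. The original analysis handles this by importing an estimate based on Bernstein's inequality. We replace it with one observation about circular convolution: a tone on the grid is an eigenvector, and a tone off the grid satisfies the eigenvector equation at every sample that does not wrap around. A telescoping sum then completes the proof. The argument uses only elementary linear algebra, gives a smaller constant, and covers every oversampling factor $\gamma>1$, whereas the original bound requires $\gamma>2\pi$.

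## I. Introduction

Line spectral estimation seeks to explain a measurement $\mathbf y\in\mathbb C^N$ using a few of the unit norm sinusoids

$$
\mathbf x(\omega)=\frac1{\sqrt N}\,[1\ \ e^{j\omega}\ \cdots\ e^{j(N-1)\omega}]^T,\qquad \omega\in[0,2\pi).
$$

The NOMP algorithm [1] does so greedily. Each iteration detects one sinusoid on the grid

$$
\Omega=\{2\pi k/L:\ k=0,\dots,L-1\},\qquad L=\gamma N,
$$

where $L\ge N$ is an integer. It then improves the frequencies by Newton steps and refits the gains. Progress is measured against the atomic norm

$$
\|\mathbf y\|_{\mathcal A}=\inf\Big\{\sum_l|g_l|:\ \mathbf y=\sum_l g_l\,\mathbf x(\omega_l)\Big\},
$$

where the sums are finite. This norm is finite for every $\mathbf y$, since the sinusoids span $\mathbb C^N$.

The main theorem of [1] (Theorem 3 there) states that the residual $\mathbf r_m$ after $m$ iterations obeys

$$
\|\mathbf r_m\|\le (m+1)^{-1/2}\Big(1-\frac{2\pi}{\gamma}\Big)^{-1}\|\mathbf y\|_{\mathcal A}. \tag{1}
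$$

The condition $\gamma>2\pi$ is implicit, since the middle factor is otherwise negative or undefined. In this paper, we prove (1) from first principles.

### A. Contributions

1. We compare the grid with the continuum by applying one circulant matrix to one vector. This needs no derivative estimate, interpolation kernel or complex analysis. The only Fourier-analytic fact in the entire proof is that the Discrete Fourier Transform (DFT) basis is orthogonal.

2. The same proof replaces $(1-2\pi/\gamma)^{-1}$ in (1) by $(1-1/\gamma)^{-1/2}$. It therefore covers $\gamma=4$, the value used in the simulations of [1].

3. The proof carries over to compressive measurements and to multiple snapshots.

### B. Related work

The proof in [1] combines the descent of the residual energy with two auxiliary results. The first is a grid estimate quoted from Bhaskar, Tang and Recht [2, Appendix C], which rests on Bernstein's inequality for the derivative of a polynomial. The second is an induction lemma for a quadratic recursion, taken from the theory of greedy approximation [3], [4]. The multi-snapshot analysis in [5] follows the same route.

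The inequality in our Lemma 1 is known, and our contribution is its short derivation and its use for NOMP. Jetter, Pfander and Zimmermann [6] obtained it for trigonometric polynomials. Their argument, as presented and extended in [7], constructs a de la Vallée-Poussin kernel, proves a sampling formula for it, and bounds the sum of the magnitudes of its samples. The version for algebraic polynomials is due to Sheil-Small [8], which we cite through the account in [9]. For $L\ge 2(N-1)$, Dubinin [9] proves a bound that is at least as strong, with amplitude factor $1/\cos(\pi(N-1)/2L)$, using conformal mapping and the maximum principle. He traces bounds of this form to Bernstein.

We have not seen Lemma 1 derived as it is below, but the ingredients are familiar. The agreement of circular and linear convolution away from the wrap-around is the basis of overlap-save filtering [10]. Shalit [11] bounds the value of a polynomial by the norm of that polynomial in a unitary matrix, in order to prove the maximum modulus principle. Our argument is in the same spirit, with the cyclic shift as the unitary matrix.

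The greedy part of the proof is standard. Its inequalities are those of DeVore and Temlyakov [3], in the form for approximate selection given in [12]. Petrova's analysis [13] likewise uses only descent and orthogonality to the current approximation. Summing reciprocals in place of an induction is borrowed from the analysis of gradient descent [14].

**Outline:** Section II recalls the algorithm and derives the two properties that we need. Section III proves the rate. Section IV gives extensions, and Section V concludes.

**Notation:** We write $\mathbf v^H$ for the conjugate transpose of $\mathbf v$, $\|\mathbf v\|$ for its Euclidean norm, and $v[n]$ for its entries, indexed from $0$.

## II. NOMP Algorithm

### A. Single frequency

For $\mathbf v\in\mathbb C^N$, define the cost function $G_{\mathbf v}(\omega)=|\mathbf v^H\mathbf x(\omega)|^2$. Completing the square gives

$$
\|\mathbf v-g\,\mathbf x(\omega)\|^2=\|\mathbf v\|^2-G_{\mathbf v}(\omega)+|g-\mathbf x(\omega)^H\mathbf v|^2. \tag{2}
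$$

Thus the best gain at frequency $\omega$ is $\mathbf x(\omega)^H\mathbf v$, and it removes energy $G_{\mathbf v}(\omega)$.

### B. Multiple frequencies

NOMP maintains a list of pairs $(g_l,\omega_l)$, with residual $\mathbf y-\sum_l g_l\mathbf x(\omega_l)$. The list starts empty, so $\mathbf r_0=\mathbf y$. The following steps lead from $\mathbf r_k$ to $\mathbf r_{k+1}$.

- **Identify.** Append a frequency $\hat\omega$ that maximizes $G_{\mathbf r_k}$ over $\Omega$, with gain $\mathbf x(\hat\omega)^H\mathbf r_k$.
- **Refine.** Perform finitely many single and cyclic refinements. Each takes one pair $(g,\omega)$, forms the residual $\mathbf v$ of the list without that pair, and proposes a frequency $\omega'$ by a Newton step. The pair is replaced by $(\mathbf x(\omega')^H\mathbf v,\omega')$ only if $G_{\mathbf v}(\omega')>G_{\mathbf v}(\omega)$.
- **Update.** Refit all gains to $\mathbf y$ by least squares.

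The formula for the Newton step and the stopping rule play no role below.

By (2), the Identify step lowers the residual energy by $G_{\mathbf r_k}(\hat\omega)$. No refinement raises it, because (2) also gives

$$
\|\mathbf v\|^2-G_{\mathbf v}(\omega')\le\|\mathbf v\|^2-G_{\mathbf v}(\omega)\le\|\mathbf v-g\,\mathbf x(\omega)\|^2 .
$$

Least squares does not raise it either, and leaves the residual orthogonal to the fitted signal. Writing $E_k=\|\mathbf r_k\|^2$, we therefore have

$$
E_k-E_{k+1}\ \ge\ \max_{\nu\in\Omega}G_{\mathbf r_k}(\nu), \tag{3}
$$

$$
E_k=\mathbf r_k^H\mathbf y. \tag{4}
$$

Equation (4) also holds for $k=0$, since $\mathbf r_0=\mathbf y$.

## III. Convergence

### A. From the grid to the continuum

When a filter with $N$ taps acts circularly on $L$ samples, the fraction of outputs that involve no wrap-around is

$$
\rho=\frac{L-N+1}{L},\qquad\text{so that}\qquad 1-\frac1\gamma<\rho\le1 .
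$$

The grid captures at least this fraction of the peak of the cost function.

**Lemma 1.** *For every $\mathbf r\in\mathbb C^N$ and every $\omega\in[0,2\pi)$,*

$$
\rho\,G_{\mathbf r}(\omega)\le\max_{\nu\in\Omega}G_{\mathbf r}(\nu).
$$

**Proof:** Let $C:\mathbb C^L\to\mathbb C^L$ be circular correlation with $\mathbf r$:

$$
(C\mathbf u)[n]=\frac1{\sqrt N}\sum_{i=0}^{N-1}\overline{r[i]}\;u[(n+i)\bmod L].
$$

For the tone $u_\omega[n]=e^{jn\omega}$, $0\le n<L$, we have

$$
(C\mathbf u_\omega)[n]=\big(\mathbf r^H\mathbf x(\omega)\big)\,u_\omega[n] \tag{5}
$$

whenever $n\le L-N$, because no index wraps around.

If $\omega\in\Omega$, then $e^{jL\omega}=1$, so (5) holds for every $n$. The $L$ grid tones, which form the orthogonal DFT basis of $\mathbb C^L$, are therefore eigenvectors of $C$. It follows that $\|C\mathbf u\|^2\le\|\mathbf u\|^2\max_{\nu\in\Omega}G_{\mathbf r}(\nu)$ for all $\mathbf u$.

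For arbitrary $\omega$, keeping only the $L-N+1$ entries covered by (5) gives

$$
(L-N+1)\,G_{\mathbf r}(\omega)\le\|C\mathbf u_\omega\|^2\le L\max_{\nu\in\Omega}G_{\mathbf r}(\nu).\qquad\blacksquare
$$

### B. Rate of convergence

**Theorem 1.** *For every $\mathbf y\in\mathbb C^N$, the residual after $m\ge0$ iterations of NOMP satisfies*

$$
\|\mathbf r_m\|^2\le\frac{\|\mathbf y\|_{\mathcal A}^2}{1+\rho m}. \tag{6}
$$

*In particular, for $\gamma>1$,*

$$
\|\mathbf r_m\|\le(m+1)^{-1/2}\Big(1-\frac1\gamma\Big)^{-1/2}\|\mathbf y\|_{\mathcal A}, \tag{7}
$$

*and (1) holds for $\gamma>2\pi$.*

**Proof:** We may assume that $E_m>0$, so that $E_0\ge\dots\ge E_m>0$ by (3). For $0\le k<m$,

$$
\rho E_kE_{k+1}\ \le\ \rho E_k^2\ \overset{(a)}{\le}\ \|\mathbf y\|_{\mathcal A}^2\,\sup_\omega\rho\,G_{\mathbf r_k}(\omega)\ \overset{(b)}{\le}\ \|\mathbf y\|_{\mathcal A}^2\,(E_k-E_{k+1}). \tag{8}
$$

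For (a), substitute any expansion $\mathbf y=\sum_l g_l\mathbf x(\omega_l)$ into (4) to get $E_k\le\big(\sum_l|g_l|\big)\sup_\omega\sqrt{G_{\mathbf r_k}(\omega)}$, and take the infimum over expansions. Step (b) is Lemma 1 followed by (3).

Dividing (8) by $E_kE_{k+1}$ gives

$$
\frac{\|\mathbf y\|_{\mathcal A}^2}{E_{k+1}}-\frac{\|\mathbf y\|_{\mathcal A}^2}{E_k}\ \ge\ \rho .
$$

The ratio $\|\mathbf y\|_{\mathcal A}^2/E_0$ is at least $1$, since $\|\mathbf y\|\le\|\mathbf y\|_{\mathcal A}$ by the triangle inequality. Summing over $k<m$ proves (6).

Finally, $1+\rho m\ge(m+1)(1-1/\gamma)$ gives (7). For $\gamma>2\pi$, we have $1-1/\gamma\ge1-2\pi/\gamma\ge(1-2\pi/\gamma)^2$, so (7) gives (1). $\blacksquare$

Table I compares the two guarantees.

| $\gamma$ | 2 | 4 | 8 | 20 |
|---|---|---|---|---|
| Bound (1) | not applicable | not applicable | 4.66 | 1.46 |
| Bound (7) | 1.41 | 1.15 | 1.07 | 1.03 |

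*Table I. The factor multiplying $(m+1)^{-1/2}\|\mathbf y\|_{\mathcal A}$, to two decimals.*

## IV. Extensions of the Analysis

### A. Compressive measurements

The compressive version of NOMP, proposed in [1] without a rate, uses the atoms $A\mathbf x(\omega)/\|A\mathbf x(\omega)\|$. Here $A\in\mathbb C^{M\times N}$, and $A\mathbf x(\omega)\ne\mathbf 0$ for all $\omega$. Let $\mathbf y=A\mathbf h$ and $\beta=\max_{\nu\in\Omega}\|A\mathbf x(\nu)\|$.

Section II used only that the atoms have unit norm, so (3) and (4) now yield

$$
\beta^2(E_k-E_{k+1})\ge\max_{\nu\in\Omega}G_{A^H\mathbf r_k}(\nu),\qquad E_k=(A^H\mathbf r_k)^H\mathbf h .
$$

Expanding $\mathbf h$ in sinusoids and applying Lemma 1 to $A^H\mathbf r_k$ gives $\rho E_kE_{k+1}\le\beta^2\|\mathbf h\|_{\mathcal A}^2(E_k-E_{k+1})$. Dividing and summing as before, we obtain

$$
\|\mathbf r_m\|^2\le\frac{\beta^2\|\mathbf h\|_{\mathcal A}^2}{\rho m},\qquad m\ge1 .
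$$

### B. Multiple snapshots

In multi-snapshot NOMP [5], a matrix $Y\in\mathbb C^{N\times T}$ is approximated by terms $\mathbf x(\omega_l)\mathbf g_l^T$ with $\mathbf g_l\in\mathbb C^T$. The cost function of a residual $R$ is $G_R(\omega)=\|R^H\mathbf x(\omega)\|^2$, and $\|Y\|_{\mathcal A}$ is the infimum of $\sum_l\|\mathbf g_l\|$ over exact expansions of $Y$.

Since $G_R(\omega)=\max_{\|\mathbf b\|=1}G_{R\mathbf b}(\omega)$, Lemma 1 holds for $G_R$ with the same $\rho$. Let $E_k=\|R_k\|_F^2$ be the squared Frobenius norm of the residual. Summing (2) over columns gives (3) as before. For any expansion of $Y$, least squares and the Cauchy–Schwarz inequality give

$$
E_k=\operatorname{tr}(R_k^HY)=\sum_l\mathbf g_l^TR_k^H\mathbf x(\omega_l)\le\Big(\sum_l\|\mathbf g_l\|\Big)\sup_\omega\sqrt{G_{R_k}(\omega)} .
$$

Hence (8) holds unchanged. Since $\|Y\|_F\le\|Y\|_{\mathcal A}$, we conclude that

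$$
\|R_m\|_F^2\le\frac{\|Y\|_{\mathcal A}^2}{1+\rho m}.
$$

The bound in [5, Theorem 3] has the factor $(1-4\pi T/\gamma)^{-1/2}$, and so requires $\gamma>4\pi T$. The bound above shows that the oversampling need not grow with $T$.

## V. Conclusions

The convergence rate of NOMP follows from counting the samples of a circular convolution that do not wrap around. Their fraction $\rho$ is a lower bound on the growth of $\|\mathbf y\|_{\mathcal A}^2/\|\mathbf r_m\|^2$ in each iteration. As in [1], the analysis uses only that refinements never increase the residual energy. It does not explain the much faster convergence that they produce in simulations.

## References

[1] B. Mamandipoor, D. Ramasamy, and U. Madhow, "Newtonized orthogonal matching pursuit: Frequency estimation over the continuum," arXiv:1509.01942.

[2] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," arXiv:1204.0562.

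[3] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[4] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[5] J. Zhu, L. Han, R. S. Blum, and Z. Xu, "Multi-snapshot Newtonized orthogonal matching pursuit for line spectrum estimation with multiple measurement vectors," arXiv:1802.01266.

[6] K. Jetter, G. Pfander, and G. Zimmermann, "The crest factor for trigonometric polynomials. Part I: Approximation theoretical estimates," *Rev. Anal. Numér. Théor. Approx.*, vol. 30, pp. 179–195, 2001.

[7] L. Pfister and Y. Bresler, "Bounding multivariate trigonometric polynomials with applications to filter bank design," arXiv:1802.09588.

[8] T. Sheil-Small, "An inequality for the modulus of a polynomial evaluated at the roots of unity," *Bull. London Math. Soc.*, vol. 40, no. 6, p. 956, 2008.

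[9] V. N. Dubinin, "Lower bound for the discrete norm of a polynomial on the circle," *Math. Notes*, vol. 90, pp. 284–287, 2011.

[10] A. V. Oppenheim and R. W. Schafer, *Discrete-Time Signal Processing*. Prentice Hall, 1989.

[11] O. M. Shalit, "A sneaky proof of the maximum modulus principle," *Amer. Math. Monthly*, vol. 120, pp. 359–362, 2013.

[12] V. N. Temlyakov, "Weak greedy algorithms," *Adv. Comput. Math.*, vol. 12, pp. 213–227, 2000.

[13] G. Petrova, "Rescaled pure greedy algorithm for Hilbert and Banach spaces," arXiv:1505.03604.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
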